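# Optimal Stopping with a Probabilistic Constraint: A Short Proof by Critical Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Palmer and Vladimirsky gave an algorithm for stopping a random walk on a finite graph at least expected cost, subject to a bound on the probability of exceeding a budget. Their main theorem states that, when the bound can be met strictly and the bisection tolerance is small, the algorithm returns an optimal policy that is piecewise-monotonic in time and randomized at no more than one point. We give a short proof of all four parts of that theorem, with a misprint in the algorithm corrected. Each space-time point has one critical multiplier at which its penalized decision changes. Together with weak duality, this replaces the KKT conditions, backward inductions and perturbation estimates of the original proof. It also gives a sufficient tolerance that depends on neither the probability bound nor the initial distribution.

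**Keywords** Optimal Stopping · Chance Constraint · Lagrangian Relaxation · Indexability

**Mathematics Subject Classification** 60G40 · 90C40 · 49L20

## 1 Introduction

A stopping rule that is cheap on average may still overrun a budget too often. Bounding the probability of an overrun removes this defect, but the best rule may then depend on time and require randomization. For a random walk on a finite graph, Palmer and Vladimirsky [1] showed that little of either is needed. They bisect on a Lagrange multiplier to obtain two deterministic policies, one feasible and one not. They then turn the first into the second, one point at a time, until the constraint becomes tight. Their Theorem 4.1 establishes that this procedure is correct.

Our aim is a simpler proof of that theorem. The original proof, which is the only one known to us, begins with a solution. It obtains an optimal policy by compactness, and a multiplier by a constraint qualification and the KKT conditions (or by linear programming duality). The computed policies are then compared with this solution through three backward inductions, a tie-breaking argument, two perturbation estimates, and separate analyses of two passes through the data.

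We work in the opposite direction. The penalized value is an infimum of affine functions of the multiplier, all with slopes in $[0,1]$. It follows at once that the decision at each point changes at most once as the multiplier grows, and that the two actions are tied when it does. A short bisection interval contains just one of these finitely many critical multipliers. Every policy met after the bisection therefore minimizes the same Lagrangian, and weak duality shows that the output is optimal. The existence of an optimal policy and multiplier becomes a conclusion of the argument.

The problem is stated in §2, and §3 proves the two facts that we need about its penalized version. The algorithm and the theorem are in §4, followed by a small example in §5 and closing remarks in §6. No result of [1] is assumed.

**Relation to prior work.** Lagrangian methods for probabilistic constraints go back to White [2]; see also Pfeiffer [3], and Ono et al. [4], who combine root finding with one random choice between two policies. That few constraints require little randomization is known for Markov decision processes [5,6] and their stopped versions [7]. Chains of policies that differ at one state at a time appear in [8]. These results do not provide the monotonicity in time or the correctness of the algorithm in [1].

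Our critical multiplier is an index in the sense of Whittle [9], and randomizing where an index equals the optimal multiplier is familiar in that theory [10]. Indexability of the present problem is implicit in [1, Lemma 3.1]; we prove it directly and organize the whole argument around it. Identity (4) below is the usual verification identity of dynamic programming, and the final use of weak duality is Everett's argument [11]. From [1] we keep the model, the algorithm, the exchange argument in part 2 of the theorem, and the observation that a feasible sweep cannot end at an infeasible policy. The initial bisection interval is credited there to [3].

## 2 Problem Formulation

Let $X=X_0\sqcup X_1$ be the vertex set of a finite undirected graph in which every vertex of $X_1$ is joined by a path to the target set $X_0$. From $x\in X_1$, the walk $\Xi_t$ moves to a uniformly chosen neighbor with probability $p(x)>0$, and otherwise stays at $x$. Its initial distribution $\Phi_0$ is supported on $X_1$. We write $M[v](x)=\mathbb E_x[v(\Xi_1)]$. The hitting time $\sigma$ of $X_0$ has finite mean, since $X$ is finite and $X_0$ is accessible from everywhere. Stopping at a time $\tau\le\sigma$ costs
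$$\Upsilon=k\tau+\psi(\Xi_\tau),$$
where $k>0$, $\psi>0$ on $X_1$, and $\psi=0$ on $X_0$.

A *point* is an element $z=(x,t)$ of $Q=X_1\times\{0,1,2,\dots\}$, and a *policy* is a map $A:Q\to[0,1]$. Each point carries an independent coin, which stops the walk there with probability $A(z)$. The walk always stops on reaching $X_0$. Given a budget $\pi\ge0$, put
$$E(A)=\mathbb E[\Upsilon],\qquad P(A)=\mathbb P(\Upsilon>\pi),\qquad \Phi_A(x,t)=\mathbb P(\tau\ge t,\ \Xi_t=x).$$
We say that $A$ *visits* $z$ if $\Phi_A(z)>0$. Changing a policy at points that it does not visit has no effect on the stopped walk.

**PCOS** *Minimize $E(A)$ over the feasible policies, that is, those with $P(A)\le\epsilon$.*

The infimum is denoted by $E^*$. A policy with $E(A)\le E^*$, feasible or not, is *super-optimal*.

Let $\chi(x,t)=\mathbf 1\{kt+\psi(x)>\pi\}$. A point is *early* if $\chi=0$ and *late* if $\chi=1$. The *cautious* action is to stop at an early point and to continue at a late one. The everywhere cautious policy $A^m=1-\chi$ stays within budget on every path where this is possible, so it minimizes $P$. As in [1, Proposition 3.1 and Algorithm 4.1], we assume strict feasibility:
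$$P(A^m)<\epsilon. \tag{1}$$

For each $x$, the early times and the late times form two intervals, which we call *pieces*. We use three classes of policies:

- $\mathcal A^D$, the *deterministic* policies, with values in $\{0,1\}$;
- $\mathcal A^N$, the *nearly-deterministic* policies, with values in $\{0,1\}$ except at one point at most;
- $\mathcal A^P$, the *piecewise-monotonic* policies, for which $A(x,\cdot)$ is non-decreasing on each piece.

The class $\mathcal A^P$ is convex, and the members of $\mathcal A^P\cap\mathcal A^N$ have the switching-time form of [1, Definition 3.1].

**Observation 2.1** *If only the value $A(z)$ varies, then $E$ and $P$ are affine in it, and $P$ is smallest at the cautious action.*

Indeed, conditioning on the coin at $z$ gives the first claim. The second holds because stopping at an early point certainly meets the budget, while stopping at a late point certainly exceeds it.

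## 3 Optimality Criteria

### 3.1 Penalized Problem

For $\lambda\ge0$, let $L_\lambda(A)=E(A)+\lambda\,(P(A)-\epsilon)$. Since $L_\lambda\le E$ on feasible policies, we have the weak duality inequality
$$\inf_A L_\lambda(A)\le E^*. \tag{2}$$
An *optimal Lagrange multiplier* is a value $\lambda^*\ge0$ for which equality holds. (The multipliers of [1] have this property; it is equation (16) there.)

Define
$$V_\lambda(x,t)=\inf_{\tau}\Big\{\mathbb E_x[\Upsilon]+\lambda\,\mathbb P_x(kt+\Upsilon>\pi)\Big\}, \tag{3}$$
where $\tau\le\sigma$ ranges over the stopping times of the walk started from $x$ at time $0$. The penalized costs of stopping and of continuing are
$$G_\lambda(x,t)=\psi(x)+\lambda\chi(x,t),\qquad C_\lambda(x,t)=k+M[V_\lambda(\cdot,t+1)](x).$$
A stopping time is either zero, or consists of one step followed by an arbitrary stopping time from the new position. Hence $V_\lambda=\min\{G_\lambda,C_\lambda\}$ on $Q$, while $V_\lambda=G_\lambda$ at target vertices.

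The advantage of the cautious action is
$$h_\lambda=C_\lambda-G_\lambda\ \text{ at early points},\qquad h_\lambda=G_\lambda-C_\lambda\ \text{ at late points}.$$
Let $A^\lambda\in\mathcal A^D$ be the policy that is cautious exactly where $h_\lambda\ge0$. It takes the cheaper action and breaks ties cautiously, as in [1, (22)]. The set of ties, or *degenerate points*, is $D_\lambda=\{z:h_\lambda(z)=0\}$.

**Proposition 3.1** *A policy minimizes $L_\lambda$ if and only if it agrees with $A^\lambda$ at every point outside $D_\lambda$ that it visits.*

*Proof* Run the policy $A$. Set $Y_t=kt+V_\lambda(\Xi_t,t)$ for $t\le\tau$, and
$$Y_t=k\tau+G_\lambda(\Xi_\tau,\tau)=\Upsilon+\lambda\mathbf 1\{\Upsilon>\pi\}\quad\text{for }t>\tau.$$
Given that the walk arrives at $z=(x,t)\in Q$, the increment $Y_{t+1}-Y_t$ has mean
$$AG_\lambda+(1-A)C_\lambda-\min\{G_\lambda,C_\lambda\}=|h_\lambda|\,|A-A^\lambda|,$$
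evaluated at $z$. All other increments vanish. Since $0\le Y_t\le k\sigma+\max\psi+\lambda$, summation over $t$ and dominated convergence give
$$L_\lambda(A)=\sum_x\Phi_0(x)V_\lambda(x,0)-\lambda\epsilon+\sum_{z\in Q}\Phi_A(z)\,|h_\lambda(z)|\,|A(z)-A^\lambda(z)|. \tag{4}$$
Only the last sum depends on $A$. It is non-negative, and it vanishes exactly under the stated condition, in particular for $A=A^\lambda$. □

### 3.2 Critical Multipliers

**Lemma 3.1** *Every $A^\lambda$ is piecewise-monotonic. There is a function $\ell:Q\to[0,\infty]$, equal to $0$ or $\infty$ at all but finitely many points, such that*
$$A^\lambda\text{ is cautious at }z\iff\lambda\ge\ell(z),$$
*and $z\in D_{\ell(z)}$ whenever $0<\ell(z)<\infty$.*

*Proof* For each $\tau$, the expression in braces in (3) is non-decreasing in $t$, and affine in $\lambda$ with slope in $[0,1]$. Taking infima and averages, we see that $C_\lambda$ is non-decreasing in $t$, and non-decreasing and $1$-Lipschitz in $\lambda$.

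Along a piece, neither $G_\lambda$ nor the rule for ties changes with $t$. Hence $A^\lambda\in\mathcal A^P$.

As a function of $\lambda$, $G_\lambda$ has slope $0$ at early points and slope $1$ at late points. In both cases $h_\lambda(z)$ is therefore continuous and non-decreasing in $\lambda$, and we take
$$\ell(z)=\min\{\lambda\ge0:h_\lambda(z)\ge0\},\qquad\min\emptyset=\infty.$$
If $kt>\pi$, all the slopes above equal $1$. Then $h_\lambda(x,t)$ does not depend on $\lambda$, so $\ell(x,t)\in\{0,\infty\}$. □

Let $\Lambda$ be the finite set of values of $\ell$ in $(0,\infty)$. Let $\Delta_0>0$ be the least distance between two distinct elements of $\Lambda$, with $\Delta_0=\infty$ if $|\Lambda|\le1$. Neither depends on $\epsilon$ or $\Phi_0$.

Given $0\le\lambda^s\le\lambda^f$, we write $A^s=A^{\lambda^s}$ and $A^f=A^{\lambda^f}$, and let $\tilde D$ be the set where these policies differ. By the lemma,
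$$\tilde D=\{z:\lambda^s<\ell(z)\le\lambda^f\}. \tag{5}$$
Three facts can be read off.

**(a)** For each $\lambda\ge0$, we have $A^{\lambda'}=A^\lambda$ for all $\lambda'$ slightly larger than $\lambda$.

**(b)** The set $\tilde D$ is finite, and $A^f$ is cautious on it. Thus $A^s\le A^f$ at early points, and $A^f\le A^s$ at late points.

**(c)** If $\mu\in[\lambda^s,\lambda^f]$ and this interval contains no element of $\Lambda\setminus\{\mu\}$, then $A^f=A^\mu$ and $\tilde D\subset D_\mu$.

## 4 Solution Algorithms

We now state the method of [1]. Its forward and backward passes (Algorithms 4.2 and 4.3 there) are written as a single sweep.

> **Algorithm 4.1: Bisection with tolerance $\Delta>0$**
>
> 1. If $A^0$ is feasible, return $A^\sharp=A^\flat=A^f=A^0$.
> 2. Set $\lambda^s=0$ and $\lambda^f=\bar\lambda:=\big(E(A^m)-E(A^0)\big)/\big(\epsilon-P(A^m)\big)$.
> 3. While $\lambda^f-\lambda^s\ge\Delta$, let $\lambda=(\lambda^s+\lambda^f)/2$. Set $\lambda^f=\lambda$ if $A^\lambda$ is feasible, and $\lambda^s=\lambda$ otherwise.
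> 4. Return the output of Algorithm 4.2.

> **Algorithm 4.2: Sweep from $A^f$ toward $A^s$**
>
> List the early points of $\tilde D$ by increasing time, and then its late points by decreasing time. Start with $A=A^f$. For each listed point $z$ in turn, as long as $P(A)<\epsilon$:
>
> 1. Let $A'$ be $A$ with its value at $z$ replaced by $A^s(z)$.
> 2. If $A'\in\mathcal A^P$ and $E(A')\le E(A)$, replace $A$ by the feasible policy nearest to $A'$ on the segment $[A,A']$. Otherwise skip $z$.
>
> Let $A^\flat$ be the current policy when work on the early points ends. Return the final policy $A^\sharp$.

*Remark 4.1* The tests in step 2 are those of [1]. The condition $A'\in\mathcal A^P$ is the switching-time test used there: $S_0(x)=t$ at early points, and $S_1(x)=t+1$ at late points. If $Z_A$ denotes the expected remaining cost under $A$, conditioning on the coin at $z=(x,t)$ gives
$$E(A')-E(A)=\big(A'(z)-A(z)\big)\,\Phi_A(z)\,\big(\psi(x)-k-M[Z_A(\cdot,t+1)](x)\big).$$
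So $E(A')\le E(A)$ holds exactly when $\Phi_A(z)=0$ or the sign test of [1] succeeds. Because of the order of the list, $Z_A(\cdot,t+1)=Z_{A^f}(\cdot,t+1)$ in the forward pass and $\Phi_A(z)=\Phi_{A^\flat}(z)$ in the backward pass. These are the quantities stored in [1].

Three details of the printed version need comment.

- The minimum in [1, (28)] must be a maximum at early points; see §5.
- We read the unconditional switch in each pass as the case $\Phi_A(z)=0$.
- The recursion for $V_\lambda$ in [1] starts from $V_0+\lambda$ on $X_1$ at time $\lfloor\pi/k\rfloor$. This presumes that every point at that time is late, and it then agrees with (3). Definition (3) also covers the remaining case.

### 4.1 Algorithm Analysis

The following is [1, Theorem 4.1], with an explicit tolerance in part 4. In part 3 we spell out two conventions that are tacit there: the interval contains $\lambda^*$, and an optimal policy is determined only at the points it visits.

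**Theorem 4.1** *Assume (1). Then PCOS has an optimal policy and an optimal Lagrange multiplier. Let $\lambda^*$ be any such multiplier, and put $D^*=D_{\lambda^*}$.*

1. *If $\lambda^*=0$, then $A^0\in\mathcal A^P\cap\mathcal A^D$ is optimal both for PCOS and for the unconstrained problem.*
2. *If $0\le\lambda^s<\lambda^*\le\lambda^f$, then $A^f$ is feasible and $A^s$ is super-optimal.*
3. *There is $\Delta>0$ such that, whenever $0\le\lambda^s\le\lambda^*\le\lambda^f\le\lambda^s+\Delta$, we have $\tilde D\subset D^*$, and $A^s=A^f=A^*$ outside $D^*$ for some optimal policy $A^*$. Every optimal policy satisfies these equalities at the points outside $D^*$ that it visits.*
4. *For every $\Delta>0$, Algorithm 4.1 returns a feasible policy $A^\sharp\in\mathcal A^P\cap\mathcal A^N$ in finitely many steps, and $E(A^\sharp)\le E(A^\flat)\le E(A^f)$. If $\Delta\le\Delta_0$, then $A^\sharp$ is optimal.*

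*Proof* The existence claims are proved with part 4, which does not use parts 1–3.

**1 and 2.** By Proposition 3.1, inequality (2) and the definition of $\lambda^*$,
$$L_\lambda(A^\lambda)\le E^*\le L_{\lambda^*}(A^\lambda),\qquad\text{so}\qquad(\lambda-\lambda^*)\big(P(A^\lambda)-\epsilon\big)\le0.$$
Thus $A^\lambda$ is feasible for $\lambda>\lambda^*$, and by (a) also for $\lambda=\lambda^*$. For $\lambda<\lambda^*$ we get $P(A^\lambda)\ge\epsilon$, and hence $E(A^\lambda)\le L_\lambda(A^\lambda)\le E^*$. If $\lambda^*=0$, then $A^0$ is feasible and minimizes $L_0=E$.

**3.** Take $\Delta$ smaller than the distance from $\lambda^*$ to $\Lambda\setminus\{\lambda^*\}$. By (c), $\tilde D\subset D^*$, and $A^s=A^f=A^{\lambda^*}$ outside $D^*$. Any optimal $A^*$ satisfies $L_{\lambda^*}(A^*)\le E^*$, so it minimizes $L_{\lambda^*}$. By Proposition 3.1, it agrees with $A^{\lambda^*}$ at the points outside $D^*$ that it visits. Resetting it to $A^{\lambda^*}$ at unvisited points gives an optimal policy that agrees everywhere outside $D^*$.

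**4.** If $A^0$ is feasible, then it is optimal, $0$ is an optimal multiplier, and we are done. Suppose that $A^0$ is infeasible.

*Arbitrary tolerance.* For $\lambda>\bar\lambda$, the inequalities
$$E(A^0)+\lambda P(A^\lambda)\le E(A^\lambda)+\lambda P(A^\lambda)\le E(A^m)+\lambda P(A^m)$$
give $P(A^\lambda)\le\epsilon$. By (a), $A^{\bar\lambda}$ is feasible too. The bisection therefore ends with $A^f$ feasible and $A^s$ infeasible.

The sweep is finite by (b). By Observation 2.1 and the convexity of $\mathcal A^P$, each move keeps $A$ feasible and piecewise-monotonic, and does not increase $E$. A move that falls short of $A'$ gives $P(A)=\epsilon$ and ends the sweep. Hence at most one point is randomized.

*Tolerance $\Delta\le\Delta_0$.* Since $A^s\ne A^f$, equation (5) shows that $[\lambda^s,\lambda^f]$ contains some $\mu\in\Lambda$. It contains no other, because its length is less than $\Delta_0$. By (c) and Proposition 3.1,
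$$\text{every policy that equals }A^f\text{ outside }\tilde D\text{ minimizes }L_\mu. \tag{6}$$

We claim that $P(A^\sharp)=\epsilon$. If not, the sweep examined the whole list and completed every move that it began. As $A^\sharp\ne A^s$, it skipped some point. Let $z=(x,t)$ be the first one, and consider $A$ and $A'$ at that moment.

- By (b), $A$ is cautious at $z$, so $P(A')\ge P(A)$ by Observation 2.1. Since $L_\mu(A')=L_\mu(A)$ by (6), it follows that $E(A')\le E(A)$.
- All points listed before $z$ have been switched. On the piece containing $z$, the sequence $A'(x,\cdot)$ therefore follows $A^s$ and then $A^f$ if $z$ is early, and follows $A^f$ and then $A^s$ if $z$ is late. By (b), it passes in both cases from the smaller of two non-decreasing sequences to the larger, so it is non-decreasing. On all other pieces $A'=A$. Thus $A'\in\mathcal A^P$.

So $z$ passes both tests, and this contradiction proves the claim. Finally, (6) and (2) give
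$$E^*\le E(A^\sharp)=L_\mu(A^\sharp)=\min_A L_\mu(A)\le E^*.$$
Hence $A^\sharp$ is an optimal policy and $\mu$ is an optimal multiplier. □

## 5 Example

Let the graph have one target vertex and one other vertex $x$, with $p(x)=1/2$, $k=1$, $\psi(x)=3$ and $\pi=4$. The early times are $0$ and $1$. Waiting for the target costs $2$ on average, so $h_\lambda\ge1$ and $\ell=0$ at every late point. At the early points,
$$h_\lambda(x,1)=\frac\lambda8-1,\qquad h_\lambda(x,0)=\frac12\min\Big\{3,\,2+\frac\lambda8\Big\}-2<0.$$
Thus $\Lambda=\{8\}$ and $\Delta_0=\infty$. The pair $(E(A^\lambda),P(A^\lambda))$ equals $(2,1/16)$ for $\lambda<8$, and $(5/2,0)$ for $\lambda\ge8$.

For $0<\epsilon<1/16$ and any tolerance, the sweep returns $A^\sharp(x,1)=1-16\epsilon$, with cost $E^*=5/2-8\epsilon$. The printed formula [1, (28)] would give $\min\{0,1-16\epsilon\}=0$, which is infeasible. This is the reason for the correction in Remark 4.1.

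For $\epsilon>1/16$ we have $\lambda^*=0$ and $D^*=\emptyset$, while $\tilde D=\{(x,1)\}$ for arbitrarily short intervals around $8$. So part 3 must indeed be read with $\lambda^*\in[\lambda^s,\lambda^f]$.

## 6 Conclusions

Under strict feasibility, the theorem of Palmer and Vladimirsky follows from one verification identity and the fact that the slopes in (3), being probabilities, lie in $[0,1]$. The bisection only has to isolate one critical multiplier, and the sweep then moves among the minimizers of a single Lagrangian. As a result, one tolerance $\Delta_0$ serves for all initial distributions and all probability bounds satisfying (1). We have not estimated $\Delta_0$ in terms of the data. A useful lower bound for discretized diffusions would turn part 4 into an a priori bound on the number of bisection steps.

## References

1. Palmer, A.Z., Vladimirsky, A.: Optimal stopping with a probabilistic constraint. Journal of Optimization Theory and Applications **175**, 795–817 (2017). DOI 10.1007/s10957-017-1183-3
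2. White, D.J.: Dynamic programming and probabilistic constraints. Operations Research **22**(3) (1974)
3. Pfeiffer, L.: Two approaches to stochastic optimal control problems with a final-time expectation constraint. Applied Mathematics and Optimization (published online 2016)
4. Ono, M., El Chamie, M., Pavone, M., Açıkmeşe, B.: Mixed strategy for constrained stochastic optimal control. arXiv:1607.01478 (2016)
5. Beutler, F.J., Ross, K.W.: Optimal policies for controlled Markov chains with a constraint. Journal of Mathematical Analysis and Applications **112**, 236–252 (1985)
6. Feinberg, E.A., Shwartz, A.: Constrained discounted dynamic programming. Mathematics of Operations Research **21**(4), 922–945 (1996)
7. Horiguchi, M.: Markov decision processes with a stopping time constraint. Mathematical Methods of Operations Research **53**, 279–295 (2001)
8. Feinberg, E.A., Rothblum, U.G.: Splitting randomized stationary policies in total-reward Markov decision processes. Mathematics of Operations Research **37**(1), 129–153 (2012)
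9. Whittle, P.: Restless bandits: activity allocation in a changing world. Journal of Applied Probability **25A**, 287–298 (1988)
10. Niño-Mora, J.: A verification theorem for threshold-indexability of real-state discounted restless bandits. arXiv:1902.09318 (2019)
11. Everett, H.: Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. Operations Research **11**(3), 399–417 (1963)
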